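# Convergence of a hybrid conjugate gradient algorithm to local minimizers of Morse functions under random Wolfe steps and generic scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang and Chen proved that their hybrid conjugate gradient algorithm NHC satisfies $\liminf\|g_k\|=0$ under the standard Wolfe line search. This allows convergence to a saddle point. We show that randomness in the step lengths, with no perturbation of iterates or directions, can rule this out. Let the objective be $C^\infty$, with a bounded initial level set whose stationary points are nondegenerate. Let the Wolfe steps, with Armijo constant below $1/2$, be suitably random, for instance uniformly distributed. Then, for every nonstationary starting point and almost every fixed linear scaling of the variables, NHC converges almost surely and R-linearly to a strict local minimizer. No scaling is needed if the saddle points satisfy an explicit generic condition.

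**Keywords:** Unconstrained optimization, hybrid conjugate gradient algorithm, Wolfe line search, saddle avoidance.

**MSC(2010):** Primary: 90C26; Secondary: 90C30, 65K05.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth and possibly nonconvex. Write $g_k=\nabla f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient (CG) method starts with $d_1=-g_1$ and sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k.\tag{1.2}$$
The step length is required to meet the standard Wolfe conditions
$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{1.3a}$$
$$\nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{1.3b}$$
with $0<\delta<\sigma<1$.

Building on Dai and Yuan [3] and Jian et al. [5], among others, Han, Zhang and Chen [4] combined Powell's restart test [16] with the parameter
$$\beta_k^{NHC}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}\max\{0,g_k^Tg_{k-1}\}}{\max\{\max\{0,ug_k^Td_{k-1}\}+\|g_{k-1}\|^2,\ d_{k-1}^Ty_{k-1}\}},\qquad u>1.\tag{1.4}$$
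Their main result [4, Theorem 3.3] is that $\liminf\|g_k\|=0$ if the initial level set is bounded and the gradient is Lipschitz near it.

Stronger first-order guarantees are known for other methods. Absil et al. [1] proved convergence of the iterates for analytic objectives under an angle condition. Chan–Renous-Legoubin and Royer [2] obtained complexity bounds for CG with a modified restart test. Neumaier et al. [11] designed a CG method with $O(\epsilon^{-2})$ complexity, which converges linearly if its limit is a strong local minimizer. More recently, Mohammad et al. [9] proved $\lim\|g_k\|=0$ and an $O(\epsilon^{-2})$ bound for a spectral family with restarts. None of these guarantees excludes a saddle point as the limit.

Saddle avoidance has been proved in other settings. Pemantle [15] and Jin et al. [6] use additive noise that reaches the unstable directions. Lee et al. [7] and O'Neill and Wright [14] apply the stable manifold theorem to gradient and heavy-ball methods with fixed parameters and random starting points. Muşat and Boumal [10] extended that approach to gradient descent with a modified Armijo search whose steps stabilize. Royer et al. [17] detect negative curvature explicitly within Newton-CG. In NHC the coefficients need not stabilize, and the restart test makes the iteration discontinuous. We know of no earlier theorem excluding saddle points of general smooth objectives for a nonlinear CG method with Wolfe steps.

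We prove such a theorem, keeping (1.3), (1.4) and the restart test unchanged. Compared with [4], we assume more smoothness, nondegenerate stationary points (the Morse condition), $\delta<1/2$, and some randomness in which Wolfe step is accepted. The conclusion $\liminf\|g_k\|=0$ then improves to almost sure R-linear convergence to a strict local minimizer. Theorem 3.7 gives this under a generic condition on the saddle points. Theorem 3.9 removes that condition for $C^\infty$ objectives, after almost any linear change of variables. In both theorems the starting point is any nonstationary point.

Section 2 describes the algorithm and the random steps. Section 3 contains the convergence analysis, Section 4 gives two examples, and Section 5 concludes.

## 2. The hybrid algorithm with random Wolfe steps

Throughout, $u>1$, $0<\delta<1/2$ and $\delta<\sigma<1$. This includes the values $u=1.1$, $\delta=10^{-4}$, $\sigma=0.9$ used in [4]. We run the algorithm with zero tolerance.

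**Algorithm NHC**

**Step 1:** Given $x_1$, put $d_1=-g_1$ and $k=1$.

**Step 2:** Stop if $g_k=0$.

**Step 3:** Choose $\alpha_k$ in the set $W_k$ of positive steps satisfying (1.3), and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4:** If
$$|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2,\tag{2.1}$$
put $\beta_{k+1}=0$ and call $k+1$ a *restart index*. Otherwise put $\beta_{k+1}=\beta_{k+1}^{NHC}$.

**Step 5:** Form $d_{k+1}$ by (1.2), increase $k$ by one, and go to Step 2.

Let $(\mathcal F_k)$ be a filtration such that $x_k,d_k$ are $\mathcal F_k$-measurable and $\alpha_k$ is $\mathcal F_{k+1}$-measurable. The letter $J$ always denotes a compact interval of positive length in $(0,\infty)$. We use two conditions on the line search, with constants independent of $k$.

**(R1)** For every $J$ and $b>0$ there is $p(J,b)>0$ such that
$$\mathbb P\big(\alpha_k\in J\cup(b,\infty)\mid\mathcal F_k\big)\ge p(J,b)\quad\text{whenever }J\subset W_k.$$

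**(R2)** The law of $\alpha_k$ given $\mathcal F_k$ has a density. For every $J$ there is $K(J)<\infty$ that bounds this density whenever $J\subset W_k$.

**Remark 2.1.** Any Wolfe line search can be made to satisfy (R1) with at most one extra trial per iteration. With a fixed positive probability, draw a first trial step from a fixed positive density on $(0,\infty)$, and accept it if it satisfies (1.3). In all other cases the Wolfe step may be chosen arbitrarily.

If the level set is bounded, then $W_k$ is bounded and has interior points [12, Lemma 3.1]. Both (R1) and (R2) hold if $\alpha_k$ is uniform on $W_k$. They also hold if trials are drawn from a fixed bounded positive density until one is accepted.

Put $h_k=-g_k^Td_k$ and $t_k=\|d_k\|/h_k$.

**Lemma 2.2.** *For any choice of Wolfe steps,*
$$\Big(1-\frac1u\Big)\|g_k\|^2\le h_k\le\frac{\|g_k\|^2}{1-\sigma},\qquad 0\le\beta_k\le\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad t_k^2\le t_{k-1}^2+\frac1{\|g_k\|^2}.$$

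*Proof.* The lower bound on $h_k$, the inequality $0\le\beta_kh_{k-1}\le h_k$ and the bound on $t_k$ are Theorem 2.1, Theorem 3.2 and (3.6) of [4]. The upper bound on $\beta_k$ is immediate from (1.4). By (1.3b),
$$h_k\le\|g_k\|^2+\sigma\beta_kh_{k-1}\le\|g_k\|^2+\sigma h_k,$$
which gives the upper bound on $h_k$. □

## 3. Convergence analysis

**Assumption 3.1.**

- **(a)** $f\in C^3(\mathbb R^n)$, $\nabla f(x_1)\ne0$, and $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded.
- **(b)** The Hessian is nonsingular at every stationary point in $\mathcal L$.

Thus $\mathcal L$ contains finitely many stationary points, and $\nabla f$ has a Lipschitz constant $L$ on a ball containing $\mathcal L$. A *saddle* is a stationary point with indefinite Hessian.

Constants denoted by $C$ may depend on the run, but not on the iteration index. We write $a_k\asymp b_k$ if $a_k/b_k$ and $b_k/a_k$ are bounded. The first result is deterministic.

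**Theorem 3.2.** *Under Assumption 3.1, every infinite run converges to a stationary point $x^*$. The steps $\alpha_k$ are bounded,*
$$\|g_k\|\asymp\|d_k\|\asymp\|x_k-x^*\|\asymp\big(f(x_k)-f(x^*)\big)^{1/2},\tag{3.1}$$
*and there is $\theta\in(0,1)$ such that*
$$\|x_{k+j}-x^*\|\le C\theta^j\|x_k-x^*\|\quad\text{for all large }k\text{ and all }j\ge0.\tag{3.2}$$

*Proof.* By [4, Theorem 3.3], $f(x_k)$ decreases strictly to a stationary value $f_*$. Put $\Delta_k=f(x_k)-f_*$ and $s_k=\alpha_kd_k$. Taylor expansion near the stationary points of value $f_*$, and compactness away from them, give $\gamma>0$ with $\|g_k\|\ge\gamma\Delta_k^{1/2}$ for large $k$. The Wolfe conditions yield
$$\Delta_k-\Delta_{k+1}\ge\frac{\delta\|s_k\|}{t_k},\qquad \|s_k\|\ge\frac{1-\sigma}{Lt_k}.\tag{3.3}$$

Suppose that $k$ is large and is not a restart index. Then $g_k^Ty_{k-1}\ge0.8\|g_k\|^2$, so $\|s_{k-1}\|\ge0.8\|g_k\|/L$. Put $r=\Delta_{k-1}/\Delta_k-1$ and $C_1=\max\{1/\gamma,L/(\delta\gamma^3)\}$. By Lemma 2.2 and (3.3),
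$$t_k-t_{k-1}\le\min\Big\{\frac1{\|g_k\|},\frac1{2t_{k-1}\|g_k\|^2}\Big\}\le C_1\Delta_k^{-1/2}\min\{1,r\}\le4C_1\big(\Delta_k^{-1/2}-\Delta_{k-1}^{-1/2}\big).$$
The last step uses $\min\{1,r\}\le4(1-(1+r)^{-1/2})$.

So $t_k-4C_1\Delta_k^{-1/2}$ does not increase at such an index. At a large restart index it is negative, because $t_k=1/\|g_k\|$. It is therefore bounded above, and $t_k\le C\Delta_k^{-1/2}$.

Now (3.3) gives $\Delta_{k+1}\le\theta^2\Delta_k$ for some $\theta\in(0,1)$, and $\|s_k\|\le C\Delta_k^{1/2}$. Hence $x_k$ converges to a point $x^*$, with $\|x_k-x^*\|\le C\Delta_k^{1/2}$. This point is stationary since $\liminf\|g_k\|=0$. For large $k$,
$$\gamma\Delta_k^{1/2}\le\|g_k\|\le L\|x_k-x^*\|\le C\Delta_k^{1/2}.$$
Also $t_k\ge1/\|g_k\|$ and $h_k\asymp\|g_k\|^2$, so $\|d_k\|=t_kh_k\asymp\Delta_k^{1/2}$. This proves (3.1), (3.2) and the boundedness of $\alpha_k=\|s_k\|/\|d_k\|$. □

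It remains to exclude saddles. Fix a saddle $x^*\in\mathcal L$ and translate so that $x^*=0$ and $f(0)=0$. Put
$$H=\nabla^2f(0),\qquad q(x)=\tfrac12x^THx.$$
Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of $H$, with orthogonal projections $\Pi_\pm$. The derivative of $\nabla f(x)-Hx$ is $O(\|x\|)$, so
$$\Pi_-\nabla f(x)=H\Pi_-x+\Pi_-\nabla f(\Pi_+x)+O(\|x\|\,\|\Pi_-x\|).\tag{3.4}$$
Let $\mathcal E$ be the event that the run is infinite and converges to this saddle.

**Definition 3.3.** The saddle is *bent* if there is a homogeneous polynomial map $Q:E_+\to E_-$ of some degree $m\ge2$ such that
$$\Pi_-\nabla f(w)=Q(w)+o(\|w\|^m)\qquad(w\in E_+,\ w\to0),$$
and $Q(v)\ne0$ for every eigenvector $v\in E_+$ of $H$. It is *flat* if $\Pi_-\nabla f(w)=O(\|w\|^m)$ on $E_+$ for every $m$.

For $m=2$, being bent means that $\Pi_-\nabla^3f(0)[v,v]\ne0$ for these eigenvectors. When the positive eigenvalues are simple, this excludes only finitely many proper subspaces of third derivatives. In this sense a generic saddle is bent.

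Since $\alpha_k>0$ and $\beta_k\ge0$, a run converging to the saddle must be very close to $E_+$ at each restart.

**Lemma 3.4.** *Let Assumption 3.1 hold. Let $m\ge2$ and $\Pi_-\nabla f(w)=O(\|w\|^m)$ on $E_+$, which is always true for $m=2$. On $\mathcal E$, all large restart indices $k$ satisfy*
$$\|\Pi_-x_k\|\le C_m\|x_k\|^m,$$
*with $C_m$ independent of $k$.*

*Proof.* Fix a large restart index $k$ and a unit eigenvector of $H$ with eigenvalue $-\mu<0$. Let $z_j,e_j,r_j$ be the components of $x_j$, $d_j$, $Hx_j-g_j$ along it. For $j\ge k$,
$$z_{j+1}=z_j+\alpha_je_j,\qquad e_j=\mu z_j+r_j+\beta_je_{j-1},\qquad\beta_k=0.$$
Starting from $\hat e_{k-1}=\hat z_k=0$, define
$$\hat e_j=r_j+\beta_j\hat e_{j-1},\qquad \hat z_{j+1}=\hat z_j+\alpha_j\hat e_j.$$
By Lemma 2.2 and Theorem 3.2, $\beta_{i+1}\cdots\beta_j\le\|g_j\|^2/\|g_i\|^2\le C\theta^{2(j-i)}$. Therefore
$$|\hat z_j|\le B:=C\sum_{i\ge k}|r_i|\qquad(j\ge k).$$
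The differences $\tilde z_j=z_j-\hat z_j$ and $\tilde e_j=e_j-\hat e_j$ satisfy
$$\tilde z_{j+1}=\tilde z_j+\alpha_j\tilde e_j,\qquad\tilde e_j=\mu z_j+\beta_j\tilde e_{j-1}.$$

Suppose that $N\ge k$ is the first index with $\tilde z_N>B$. Then $z_N>0$. Also $\beta_N\tilde e_{N-1}\ge0$, since either $N=k$ or $\tilde z_N>\tilde z_{N-1}$. By induction, $\tilde e_j>0$ and $z_j\ge\tilde z_N-B>0$ for all $j\ge N$. This contradicts $z_j\to0$. The same argument applies with the signs reversed, so $|z_j|\le2B$ for all $j\ge k$.

Apply this to an orthonormal eigenbasis of $E_-$, and put $Z=\sup_{j\ge k}\|\Pi_-x_j\|$. From (3.2) and (3.4),
$$Z\le C(\|x_k\|^m+\|x_k\|Z).$$
For large $k$ the last term can be absorbed on the left. □

Next we magnify the run near the saddle. Put $\varepsilon_k=\|x_k\|$ and $\xi_k=(x_k,d_k)/\varepsilon_k$. On $\mathcal E$ the sequence $\xi_k$ is bounded. Replacing $(x_k,d_k)$ by $(x_k,d_k)/\varepsilon$ and $f$ by $\varepsilon^{-2}f(\varepsilon\,\cdot)$ leaves (1.3), (1.4) and (2.1) unchanged. Moreover, $\varepsilon^{-2}f(\varepsilon\,\cdot)\to q$ in $C^1$ on compact sets as $\varepsilon\to0$.

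Call $\alpha>0$ *admissible at $(x,d)$* if it satisfies both Wolfe inequalities strictly for $q$, at the point $x$ along $d$. Under (R1), the run imitates every admissible step. Studying a random recursion through an associated control system is a standard idea; see [8, Chapter 7].

**Lemma 3.5.** *Let Assumption 3.1 and (R1) hold, and let $\zeta_k$ be an adapted sequence in a Euclidean space. Almost surely on $\mathcal E$, the following is true. If $(\xi,\zeta)$ is a limit point of $(\xi_k,\zeta_k)$ and $\alpha$ is admissible at $\xi$, then $(\xi,\zeta,\alpha)$ is a limit point of $(\xi_k,\zeta_k,\alpha_k)$.*

*Proof.* Take an open ball $U$ with rational center and radius, an interval $J$ with rational endpoints, and an integer $b\ge1$. Let $A_k\in\mathcal F_k$ be the event that step $k$ is taken, $(\xi_k,\zeta_k)\in U$ and $J\subset W_k$. Put
$$B_k=A_k\cap\{\alpha_k\in J\cup(b,\infty)\}.$$
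Then $\mathbb P(B_k\mid\mathcal F_k)\ge p(J,b)\mathbf 1_{A_k}$.

By Lévy's conditional Borel–Cantelli lemma [18, Theorem 12.15], $B_k$ almost surely occurs infinitely often on the event $\sum_k\mathbb P(B_k\mid\mathcal F_k)=\infty$. So, outside one null set, for all $(U,J,b)$, if $A_k$ occurs infinitely often then so does $B_k$.

Now let $U\ni(\xi,\zeta)$, and let $J\ni\alpha$ be sufficiently short. Since the Wolfe inequalities for $q$ are strict, $J\subset W_k$ for all large $k$ in a subsequence converging to $(\xi,\zeta)$. Take $b>\sup_k\alpha_k$. Then $(\xi_k,\zeta_k,\alpha_k)\in U\times J$ infinitely often. □

The next lemma is the main step. Its proof uses the finite termination of linear CG and the particular form of (1.4).

**Lemma 3.6.** *Let Assumption 3.1 and (R1) hold. Almost surely on $\mathcal E$, there is an infinite sequence of restart indices along which $x_k/\varepsilon_k$ converges to an eigenvector $v\in E_+$ of $H$.*

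*Proof.* Fix a run in $\mathcal E$ for which Lemma 3.5 holds with $\zeta_k=0$. Let $\Omega$ be the set of positive multiples of limit points of $\xi_k$. Let $\Omega_0$ be the set of positive multiples of limit points of $x_k/\varepsilon_k$ along restart indices. By Lemma 3.4, $\Omega_0\subset E_+\setminus\{0\}$. Also, $x\in\Omega_0$ implies $(x,-Hx)\in\Omega$.

Call one iteration of NHC on $q$ *regular* if its step is admissible and the two sides of (2.1) are unequal. Its new gradient is then nonzero. Lemma 3.5 and the continuity of (1.4) give the following property.

> (∗) A regular iteration from a state in $\Omega$ ends in $\Omega$. If it restarts, its new point lies in $\Omega_0$.

Let $(x,d)\in\Omega$ and $g=Hx$. Taking limits in Lemma 2.2, in (1.3b) with bounded steps, and in (3.1) gives, respectively,
$$g^Td<0,\qquad d^THd>0,\qquad \|x\|^2\le Cq(x).\tag{3.5}$$
Let $\alpha^*=-g^Td/d^THd$. The step $(1-\rho)\alpha^*$ is admissible exactly when $2\delta-1<\rho<\sigma$. In particular, the exact step is admissible.

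*(i) $\Omega_0$ is nonempty.* Suppose otherwise, and take $(x,d)\in\Omega$. The gradient after the step $(1-\rho)\alpha^*$ is $g(\rho)=g+(1-\rho)\alpha^*Hd$. By (∗) and continuity,
$$|g(\rho)^Tg|\le0.2\|g(\rho)\|^2\qquad(2\delta-1\le\rho\le\sigma).$$
Take the inner product of $g$ with the identity
$$(2-2\delta)g(\sigma)-(1-\sigma)g(2\delta-1)=(1+\sigma-2\delta)g.$$
Since $\sigma>\delta$, we obtain
$$\max\{\|g(\sigma)\|^2,\|g(2\delta-1)\|^2\}\ge\frac{5(1+\sigma-2\delta)}{3-\sigma-2\delta}\|g\|^2>\frac53\|g\|^2.$$
Because $Hd\ne0$, equality in (2.1) occurs for at most four values of $\rho$. Hence some regular iteration multiplies $\|g\|^2$ by at least $3/2$.

Repeating this gives a path in $\Omega$ along which $q$ decreases and the gradients are unbounded. This contradicts the last inequality in (3.5).

*(ii) If $x\in\Omega_0$ has nonzero projections on exactly $N\ge2$ eigenspaces, then some point of $\Omega_0$ has fewer.* We work in the span of these $N$ projections. There $H$ is positive definite with simple spectrum, and we use orthonormal eigencoordinates.

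Run NHC on $q$ from $(x,-Hx)$ with exact steps. In this part of the proof, subscripts refer to that run. With exact steps and orthogonal successive gradients, (1.4) equals $\|g_j\|^2/\|g_{j-1}\|^2$, and (2.1) fails while the new gradient is nonzero. So the run is linear CG [12, Section 5.1], and:

- its first $N-1$ iterations are regular;
- $d_1,\dots,d_N$ are linearly independent, and $x_N=-\alpha_Nd_N$;
- $g_N\ne0$ is orthogonal to $P(H)g_1$ for every polynomial $P$ of degree at most $N-2$.

Every coordinate of $g_N$, and hence of $d_N$, is nonzero. Indeed, suppose that coordinate $i$ vanishes. For $l\ne i$, take $P$ of degree $N-2$ vanishing at all eigenvalues except those numbered $i$ and $l$. Orthogonality shows that coordinate $l$ vanishes too. This would give $g_N=0$.

Now replace step $N-1$ by $(1-\rho)\alpha_{N-1}$, with $|\rho|$ small. That iteration remains regular and does not restart. Write $\beta(\rho)$ for its CG parameter. It produces
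$$x'=-\alpha_Nd_N-\rho\alpha_{N-1}d_{N-1},\qquad g'=(1-\rho)g_N+\rho g_{N-1},$$
$$d'=(1-\rho)d_N+\big[\beta(\rho)+\rho-(1-\rho)\beta_N\big]d_{N-1}-\rho\beta_{N-1}d_{N-2},$$
where the last term is absent if $N=2$.

We claim that $x'$ and $d'$ are not parallel for some arbitrarily small values of $\rho$. For $N\ge3$, the last term shows this for every small $\rho\ne0$. For $N=2$, parallelism means
$$\beta(\rho)=(1-\rho)\beta_2-\rho+\rho(1-\rho)\alpha_1/\alpha_2.\tag{3.6}$$
Normalize $\|g_1\|=1$. Then $\|g'\|^2=(1-\rho)^2\beta_2+\rho^2$, and (1.4) gives
$$\beta(\rho)=\|g'\|^2-\rho\|g'\|\quad(\rho\ge0),\qquad\beta(\rho)=\frac{\|g'\|^2}{1-u\rho}\quad(\rho\le0).$$
The one-sided derivatives at $0$ are $-2\beta_2-\sqrt{\beta_2}$ and $(u-2)\beta_2$. They differ, so (3.6) cannot hold on a neighborhood of $0$. This proves the claim.

Let $\rho\to0$ through such values. Coordinate $i$ of $x'+\alpha d'$ equals $(\alpha-a_i)d_i'$, where $a_i=-x_i'/d_i'\to\alpha_N$. Thus every $a_i$ is eventually admissible at $(x',d')$. The spread $\eta=\max a_i-\min a_i$ is positive and tends to zero.

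For the two steps $\min a_i$ and $\max a_i$, the new gradients $g''$ have norm $O(\eta)$. Their inner products with $g'$ differ by $\eta\,|d'^THg'|$, and
$$d'^THg'\to-\|g_N\|^2/\alpha_N\ne0.$$
So, for small $\rho$, one of these two steps satisfies $|g''^Tg'|>0.2\|g''\|^2$. That iteration is regular, restarts, and annihilates a coordinate. By (∗), this proves (ii).

Starting from (i) and applying (ii) repeatedly, we find an eigenvector in $\Omega_0$. □

We can now state the first main result. Here $\Pi_-$ refers to the Hessian at the saddle in question.

**Theorem 3.7.** *Let Assumption 3.1 and (R1) hold.*

*(a) If every saddle in $\mathcal L$ is bent, then almost surely Algorithm NHC either stops at a stationary point or converges R-linearly to a strict local minimizer.*

*(b) Suppose that (R2) also holds, and that every saddle $x^*\in\mathcal L$ is either bent, or flat with $\Pi_-(x_1-x^*)\ne0$. Then almost surely the run is infinite and converges R-linearly to a strict local minimizer.*

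*Proof.* By Theorem 3.2, an infinite run converges R-linearly to a nondegenerate stationary point. The limit is not a local maximizer, since $f(x_k)$ decreases strictly. Under (R2) the run is almost surely infinite, because each search ray contains only finitely many stationary points of $\mathcal L$. It therefore suffices to show that $\mathbb P(\mathcal E)=0$ for each of the finitely many saddles.

*(i) The saddle is bent.* Let $m$ and $Q$ be as in Definition 3.3, and put $\zeta_k=(\Pi_-x_k,\Pi_-d_k)/\varepsilon_k^m$. Consider a run in $\mathcal E$ for which Lemmas 3.5 and 3.6 hold.

By Lemmas 3.4 and 3.6 and by (3.4), there is a sequence of restart indices along which
$$\xi_k\to(v,-\lambda v),\qquad\zeta_k\to(z,e),\qquad e=-Hz-Q(v).$$
Here $\|v\|=1$, $Hv=\lambda v$ and $\lambda>0$.

For any $\rho\in(0,\sigma)$, the step $\alpha=(1-\rho)/\lambda$ is admissible at $(v,-\lambda v)$. It leads to $\rho v$, and (2.1) holds strictly because $\rho>0.2\rho^2$. By Lemma 3.5, along some subsequence,
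$$(\xi_k,\zeta_k,\alpha_k)\to\big((v,-\lambda v),(z,e),\alpha\big).$$
Along this subsequence, $k+1$ is eventually a restart index and $\varepsilon_{k+1}/\varepsilon_k\to\rho$. Lemma 3.4 at index $k+1$ gives
$$\Big\|z+\frac{1-\rho}{\lambda}e\Big\|\le C_m\rho^m\qquad(0<\rho<\sigma).$$
An affine function of $\rho$ that is $O(\rho^2)$ vanishes identically. Hence $z=e=0$, and so $Q(v)=0$, a contradiction.

*(ii) The saddle is flat, $\Pi_-x_1\ne0$, and (R2) holds.* Put $z_k=\Pi_-x_k$. If $z_k\ne0$, at most one step makes $z_{k+1}=0$. So almost surely $z_k\ne0$ for all $k$. We show that on $\mathcal E$ this sequence decays at most exponentially.

We have $\|z_{k+1}\|\ge|1+a_k\alpha_k|\,\|z_k\|$, where $a_k=z_k^Td_k/\|z_k\|^2$ is $\mathcal F_k$-measurable. For every real $a$ and every $K>0$,
$$\int_0^K|1+a\alpha|^{-1/2}\,d\alpha\le4K.$$
Indeed, the integrand is at most $\sqrt2$ if $|a|K\le1/2$, and otherwise the integral is at most $\sqrt{8K/|a|}$.

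For an integer $K\ge1$, let $G_k^K\in\mathcal F_k$ be the event that $W_k$ contains an interval $J$ with rational endpoints and $K(J)\le K$. Define $Y_k=(\|z_k\|/\|z_{k+1}\|)^{1/2}$ on $G_k^K\cap\{\alpha_k\le K\}$, and $Y_k=1$ elsewhere. Then
$$\mathbb E(Y_k\mid\mathcal F_k)\le M:=1+4K^2.$$
Thus $M^{-k}Y_1\cdots Y_k$ is a nonnegative supermartingale. Almost surely it is bounded, for every $K$.

On $\mathcal E$, there is a $K$ for which $G_k^K$ holds for all large $k$. Otherwise we could choose $k_i\to\infty$ such that $G_{k_i}^i$ fails and $\xi_{k_i}$ converges. By (3.5) the limit has an admissible step. So one fixed rational $J$ lies in $W_{k_i}$ for all large $i$, a contradiction.

Enlarge $K$ so that it also bounds the steps. The product of the $Y_k$ then telescopes from some index on, and
$$\|z_k\|\ge c\,M^{-2k}$$
for some $c>0$ and all large $k$.

On the other hand, Lemma 3.6 provides infinitely many restart indices. Along them, Lemma 3.4 and (3.2) give $\|z_k\|=O(\theta^{mk})$ for every $m$. Choosing $m$ with $\theta^m<M^{-2}$ gives a contradiction. □

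The hypothesis on the saddles in part (b) can always be achieved by a linear change of variables.

**Lemma 3.8.** *Let $f\in C^\infty$ have a nondegenerate saddle at $0$, and let $x_1\ne0$. For almost every invertible matrix $T$, the saddle $0$ of $f\circ T$ is either bent, or flat with $\Pi_-T^{-1}x_1\ne0$. It is bent for almost every $T$ unless the Taylor series of $f$ at $0$ is a power series in its quadratic part $q$.*

*Proof.* Keep $H=\nabla^2f(0)$, but let $E_\pm$ and $\Pi_\pm$ now refer to $T^THT$. Let $S$ be the diagonal sign matrix with the inertia of $H$, with positive entries first. Put
$$\mathcal M=\{V:V^THV=S\}.$$
This is a coset of an indefinite orthogonal group, so it is a real-analytic manifold of dimension $n(n-1)/2$. Changing the signs of the columns $V_i$ permutes its connected components transitively. Consequently, if an analytic function on $\mathcal M$ changes at most its sign under these operations, then it either vanishes identically or has a null zero set.

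Diagonalizing $T^THT$ shows that every invertible $T$ has the form $T=VDO$, with $V\in\mathcal M$, $D$ positive diagonal and $O$ orthogonal. The map $(V,D,O)\mapsto VDO$ is smooth between manifolds of dimension $n^2$, so it maps null sets to null sets. We may therefore discard a null set of matrices $V$ and assume that $D$ has distinct entries. Then $T^THT$ has simple spectrum, and $T$ maps its eigenvectors to multiples of the $V_i$.

For $w\in E_+$ and $z\in E_-$,
$$z^T\nabla(f\circ T)(w)=(Tz)^T\nabla f(Tw),\qquad(Tz)^TH(Tw)=0.$$
Hence Taylor terms that are constant multiples of powers of $q$ contribute nothing to $\Pi_-\nabla(f\circ T)(w)$.

If all homogeneous Taylor terms are of this kind, the saddle is flat. In that case $\Pi_-T^{-1}x_1\ne0$ whenever $V_n^THx_1\ne0$. This holds for almost every $V$, because the possible columns $V_n$ span $\mathbb R^n$.

Otherwise, let $P$ be the first homogeneous Taylor term that is not of this kind, and let $m+1\ge3$ be its degree. The expansion in Definition 3.3 holds with
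$$z^TQ(w)=(Tz)^T\nabla P(Tw).$$
So the saddle is bent if $V_n^T\nabla P(V_i)\ne0$ for each $i$ with $S_{ii}=1$. It remains to show that none of these functions vanishes identically on $\mathcal M$.

Suppose that one does. Any pair $a,b$ with $q(a)>0>q(b)$ and $a^THb=0$ can be normalized and completed to a matrix in $\mathcal M$. Hence $b^T\nabla P(a)=0$ for all such pairs. For fixed $a$, these vectors $b$ form a nonempty open subset of $(Ha)^\perp$. So $\nabla P(a)$ is parallel to $Ha$.

By Euler's identity, $P/q^{(m+1)/2}$ then has zero gradient on $\{q>0\}$. Thus $P^2=cq^{m+1}$ as polynomials, for some $c\ge0$. If $m+1$ is odd, then $P=0$, since $q$ takes negative values. If $m+1$ is even, then $P$ is a multiple of a power of $q$. Both cases contradict the choice of $P$. □

**Theorem 3.9.** *Let $f\in C^\infty(\mathbb R^n)$ and $x_1$ satisfy Assumption 3.1. There is a Lebesgue null set of matrices, depending only on $f$ and $x_1$, such that every invertible $T$ outside it has the following property.*

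*Apply Algorithm NHC to $f\circ T$ from $T^{-1}x_1$, with $0<\delta<1/2$, $\delta<\sigma<1$, $u>1$, and Wolfe steps satisfying (R1) and (R2). Then almost surely the images of the iterates under $T$ converge R-linearly to a strict local minimizer of $f$.*

*If no saddle in $\mathcal L$ has a Taylor series that is a power series in its quadratic part, then (R1) alone gives this conclusion almost surely on the event that the run is infinite.*

*Proof.* Assumption 3.1 and strict local minimality are preserved by invertible linear changes of variables. Apply Lemma 3.8, after translation, to each of the finitely many saddles in $\mathcal L$. None of them equals $x_1$. Outside the union of the resulting null sets, Theorem 3.7(b) applies to $f\circ T$. In the case described last, Theorem 3.7(a) applies. □

## 4. Examples

Two explicit functions illustrate the hypotheses.

**Example 4.1.** Let $f(a,b)=a^2+(b^2-1)^2$ and $x_1=(1,0)$. The stationary points are the saddle $(0,0)$ and the minimizers $(0,\pm1)$, all nondegenerate. Without scaling, the iterates stay on the line $b=0$ for every choice of steps, so they reach or converge to the saddle.

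Thus the condition on the saddles in Theorem 3.7 cannot be deleted, and the null set in Theorem 3.9 can contain invertible matrices. For almost every scaling, the same starting point leads almost surely to a minimizer under (R1) and (R2).

**Example 4.2.** Let $f(a,b)=a^2+((b-a^2)^2-1)^2$. This function has bounded level sets and the same three nondegenerate stationary points. At the saddle,
$$H=\operatorname{diag}(2,-4),\qquad\partial_bf(a,0)=4a^2-4a^6,$$
so the saddle is bent. Under (R1) and (R2), unscaled NHC converges almost surely to a minimizer from every nonstationary starting point. Gradient descent with a small fixed step, in contrast, converges to the saddle from every point of a curve, its stable manifold.

## 5. Conclusion

For smooth Morse functions with a bounded initial level set, suitably random Wolfe steps with $\delta<1/2$ and almost any fixed scaling make Algorithm NHC converge almost surely to a strict local minimizer. The convergence is R-linear, and any nonstationary starting point is allowed. When all saddles are bent, no scaling is required.

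The analysis does not cover degenerate saddles and gives no bound on the time needed to leave a saddle. We also leave open whether, for every smooth Morse function, a generic starting point can replace the generic scaling.
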